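\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{The Number of Graphs Needed to Cross Otter's Barrier\\ in Multiple Graph Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two sparse correlated Erd\H{o}s--R\'enyi graphs can be aligned efficiently when the edge retention probability $s$ exceeds $\sqrt\alpha$, where $\alpha\approx0.338$ is Otter's constant. This is believed to be optimal. Even and Ganassali asked what becomes of the barrier when $p\ge3$ graphs are observed. For local methods, we determine up to a constant factor the number of graphs at which it gives way. If $\alpha<s<\sqrt\alpha$ and the mean degree $d$ is at least a large power of $\log n$, this number is
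\[
p^\star=(\log d)^{\kappa}(\log\log d)^{3\kappa/2},\qquad \kappa=\frac{\log(1/s)}{\log(s/\alpha)}.
\]
With at most $cp^\star$ graphs, no local rule can locate a node in the last graph, even when its position in all the others is revealed. In particular, Otter's barrier persists for every fixed $p$. With at least $Cp^\star$ graphs, a seedless algorithm recovers all the permutations exactly, in polynomial time whenever $p^\star\log d=O(\log n)$. For polylogarithmic degrees, the critical number of graphs is therefore a power of $\log\log n$. The transition comes from a jump in the mutual information between correlated Galton--Watson trees, from $O(\log d)$ to at least $d^{0.9}$.
\end{abstract}

\section{INTRODUCTION}

\paragraph{Multiple graph alignment.}
Given several noisy and unlabeled copies of a network, one wants to know which nodes correspond to each other. Extra copies help a statistician with unlimited computing power \citep{AH24,VM25}. It is much less clear whether they help an efficient algorithm. For Gaussian weights, \citet{EG26} gave low-degree evidence that they do not, up to logarithmic factors. They closed their paper by asking about Erd\H{o}s--R\'enyi graphs. There the barrier for two graphs is an explicit constant, so the question cannot be settled up to logarithmic factors.

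\paragraph{Set-up.}
Fix $s\in(0,1)$. Let $H$ be an Erd\H{o}s--R\'enyi graph on $[n]$ with edge probability $1-e^{-d/n}$, so that its mean degree is about $d$. We form $p\ge2$ subgraphs of $H$, each of which keeps each edge independently with probability $s$. We relabel them with independent uniform permutations $\pi^\star=(\pi_1^\star,\dots,\pi_p^\star)$ and observe the resulting graphs $G_1,\dots,G_p$. Node $v$ of $G_j$ is called the \emph{copy} of node $\pi_j^\star(v)$ of $H$. The parameters $d$ and $s$ are known. We use the loss of \citet{EG26},
\[
\err(\pi,\pi^\star)=\min_{\psi\in\mathcal S_n}\frac1{np}\sum_{j\le p}\sum_{v\le n}\1\{\psi(\pi_j(v))\ne\pi_j^\star(v)\},
\]
and their terminology. An estimator $\widehat\pi$ achieves
\begin{itemize}
\item \emph{perfect recovery} if $\P[\err(\widehat\pi,\pi^\star)=0]\to1$ as $n\to\infty$;
\item \emph{partial recovery} if $\E[\err(\widehat\pi,\pi^\star)]\to0$ as $n\to\infty$.
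\end{itemize}

\paragraph{Related work.}
The number of rooted unlabeled trees with $K$ edges is of order $\alpha^{-K}K^{-3/2}$, where $\alpha=0.3383\ldots$ \citep{Ott48}. For $p=2$ and $s>\sqrt\alpha$, polynomial-time alignment is possible by counting trees \citep{MWXY23} or by testing neighborhoods for correlation \citep{GML24,GMS24,CWY26}. For $s<\sqrt\alpha$, there are two kinds of evidence of hardness in sparse graphs. \citet{GMS24} proved that two correlated Galton--Watson trees share a bounded amount of information, which rules out neighborhood tests. \citet{DDL25} and \citet{Li25} gave evidence in the low-degree framework.

For $p\ge3$, the known thresholds are information-theoretic \citep{AH24,VM25,AH26}. One can also reveal $H$ and align each graph with it. By \citet{MM25}, the barrier for neighborhood tests is then $s=\alpha$. This leaves the whole interval $(\alpha,\sqrt\alpha)$ undecided. The first question below is the open question of \citet{EG26}, and the second is its quantitative form.
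\begin{itemize}
\item[] \emph{(Q1). Is the barrier still at $\sqrt\alpha$ when $p\ge3$?}
\item[] \emph{(Q2). If it moves when $p$ grows, how many graphs are needed at a given $s<\sqrt\alpha$?}
\end{itemize}

\paragraph{The local model of computation.}
Let $B_r(G,v)$ be the ball of radius $r$ around $v$ in $G$, seen as a rooted unlabeled graph. A \emph{local rule of radius $r$} is an arbitrary real function $\Phi$ of $p$ such balls. We evaluate it under favorable conditions. Fix a node $u$ of $H$, and reveal its copies $u_1,\dots,u_{p-1}$ in all graphs but the last. The rule returns a node $x$ of $G_p$ that maximizes
\[
\Phi\big(B_r(G_1,u_1),\dots,B_r(G_{p-1},u_{p-1}),B_r(G_p,x)\big),
\]
with ties broken uniformly at random. It \emph{succeeds} if $x$ is the copy of $u$. We allow every radius with $d^r\le n^{1/2-\varepsilon}$, which is the range in which typical balls are trees. The cost of evaluating $\Phi$ is unrestricted. For $p=2$, this is the principle behind the neighborhood tests cited above.

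\paragraph{Our contribution.}
For $\alpha<s<\sqrt\alpha$, set
\begin{equation}\label{eq:pstar}
\kappa=\frac{\log(1/s)}{\log(s/\alpha)}\in(1,\infty),\qquad p^\star=(\log d)^\kappa(\log\log d)^{3\kappa/2}.
\end{equation}
For example, $\kappa\approx1.77$ when $s=1/2$.

We answer (Q1) positively for local rules. If $s<\sqrt\alpha$ and $(\log n)^{400}\le d\le n^{o(1)}$, every local rule fails for every fixed $p$. For $s>\alpha$, it keeps failing as long as $p\le cp^\star$ (Theorem~\ref{thm:info} and Corollary~\ref{cor:local}). To our knowledge, this is the first lower bound for $p\ge3$ that holds in the interval $(\alpha,\sqrt\alpha)$ and in a regime where recovery is statistically possible.

For (Q2), we show that this bound is tight up to the constant. When $p\ge Cp^\star$, a local rule succeeds. It can be turned into an algorithm that needs no revealed node and achieves perfect recovery in time $pn^2d^{O(p^\star)}$ (Theorem~\ref{thm:algo}). For polylogarithmic $d$, the algorithm uses $(\log\log n)^{\kappa+o(1)}$ graphs and runs in time $n^{2+o(1)}$.

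\paragraph{Main message.}
The number of graphs has to be compared with $\log d$. If $p=(\log d)^{\gamma}$, the threshold is
\begin{equation}\label{eq:sc}
s_c(\gamma)=\begin{cases}\sqrt\alpha&\text{if }\gamma\le1,\\ \alpha^{\gamma/(1+\gamma)}&\text{if }\gamma\ge1.\end{cases}
\end{equation}
For $\gamma\le1$, local rules cannot improve on the threshold of pairwise alignment. For $\gamma>1$ they can, and the threshold decreases continuously to the value $\alpha$ that corresponds to knowing $H$. See Figure~\ref{fig:phase}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.5,yscale=9]
\fill[green!25] (0,0.68)--(0,0.5816)-- plot[domain=1:6] (\x,{exp(-1.0838*\x/(1+\x))}) --(6,0.68)--cycle;
\fill[orange!30] (0,0.28)--(0,0.5816)-- plot[domain=1:6] (\x,{exp(-1.0838*\x/(1+\x))}) --(6,0.28)--cycle;
\draw[thick] (0,0.5816)-- plot[domain=1:6] (\x,{exp(-1.0838*\x/(1+\x))});
\draw[dashed] (0,0.3383)--(6,0.3383);
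\draw[dotted] (1,0.28)--(1,0.5816);
\draw[->] (0,0.28)--(6.2,0.28) node[right]{$\gamma$};
\draw[->] (0,0.28)--(0,0.70) node[above]{$s$};
\node[left] at (0,0.5816) {$\sqrt\alpha$};
\node[left] at (0,0.3383) {$\alpha$};
\node[below] at (0,0.28) {$0$};
\node[below] at (1,0.28) {$1$};
\node at (3.8,0.57) {Polynomial time};
\node at (2.1,0.39) {Local rules fail};
\end{tikzpicture}
\caption{Alignment of $p=(\log d)^\gamma$ graphs, in the regime of Corollary~\ref{cor:phase}.}\label{fig:phase}
\end{figure}

\paragraph{Outline of the paper.}
Section~\ref{sec:lower} describes the transition on trees and the lower bound. Section~\ref{sec:upper} gives the algorithm. Section~\ref{sec:disc} discusses the scope of the results. The proofs are in the appendices.

\paragraph{Notations.}
The set of finite rooted unlabeled trees is $\cX$, and $\cX_r$ contains those of depth at most $r$. The one-node tree is $\bullet$, and $|T|$ is the number of edges of $T$. The subtrees hanging from the children of the root of $t$ are $t^1,t^2,\dots$ We write $\GW^\lambda_r$ for the law of a Galton--Watson tree with $\Poi(\lambda)$ offspring, cut at depth $r$. Constants $c,C$, and those hidden in $\asymp$ and $O(\cdot)$, depend only on $s$ and may change from line to line. The Euclidean or Hilbert norm is $\|\cdot\|$, and $\|\cdot\|_m$ is the $L^m$ norm.

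\section{LOWER BOUND FOR LOCAL RULES}\label{sec:lower}

\subsection{Correlated trees and tree polynomials}

Let $\tau\sim\nu_r:=\GW^d_r$. Keep each edge of $\tau$ with probability $s$, and let $P_\tau$ be the law of the unlabeled component of the root. Given $\tau$, let $t_1,t_2,\dots$ be independent with law $P_\tau$. Each $t_j$ has law $Q_r:=\GW_r^{ds}$. These trees model the balls around the copies of one node. The quantity that governs local rules is the mutual information
\[
I_{p,r}=I(t_p\,;\,t_1,\dots,t_{p-1}).
\]

We use the orthonormal polynomials of \citet{GMS24}. For $T,U\in\cX$, let $T_U$ be the number of indices $i$ with $T^i=U$. For $\lambda\ge1$, the functions $f_T^\lambda$ are defined recursively by the identity of formal series
\begin{equation}\label{eq:gen}
\sum_{T\in\cX}f^\lambda_T(t)\prod_{U}\frac{z_U^{T_U}}{\sqrt{T_U!}}
=e^{-\sqrt\lambda z_\bullet}\prod_i\Big(1+\lambda^{-1/2}\sum_Uz_Uf^\lambda_U(t^i)\Big).
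\end{equation}
In particular, $f^\lambda_\bullet=1$. For $T\in\cX_r\setminus\{\bullet\}$, the variables $f_T^{ds}(t_j)$ are centered, with unit variance and pairwise correlation $s^{|T|}$ (Lemma~\ref{lem:poly}).

These polynomials suggest where the threshold lies. As in the genie-aided computation of \citet[Section 2.4]{EG26}, the squared correlation between $f_T^{ds}(t_p)$ and the average of the other $p-1$ values is
\[
\frac{(p-1)s^{2|T|}}{1+(p-2)s^{|T|}}\asymp s^{|T|}\wedge ps^{2|T|}.
\]
If the coordinates were independent Gaussians, $I_{p,r}$ would therefore be of order
\[
\cB(p):=\sum_{T\in\cX}s^{|T|}\wedge ps^{2|T|}
\]
for large $r$. By Otter's asymptotics, $\cB$ is bounded when $s\le\alpha$, and
\begin{equation}\label{eq:B}
\cB(p)\asymp p^{1/\kappa}(\log p)^{-3/2}\qquad\text{when }\alpha<s<\sqrt\alpha.
\end{equation}
Thus $\cB(p^\star)\asymp\log d$, which is the information needed to single out one child of the root. Beyond this point, one expects that the children can be matched across the trees, and that each of them then contributes separately.

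\subsection{The information carried by $p$ trees}

Our main theorem shows that the Gaussian prediction is a valid upper bound all the way to this point. It is proved in Appendix~\ref{app:info}.

\begin{thm}\label{thm:info}
Let $s<\sqrt\alpha$. There exist $c,C,d_0>0$, depending only on $s$, such that the following holds. If $d\ge d_0$, $r\le d^{0.003}$ and $\cB(p)\le c\log d$, then
\[
I_{p,r}\le C\,\cB(p).
\]
\end{thm}

For large $d$, the condition on $p$ holds for every fixed $p$. By \eqref{eq:B}, it also holds for all $p\le c'p^\star$ when $s>\alpha$. A constant factor more graphs changes the order of magnitude of the information, as we prove in Appendix~\ref{app:algo}.

\begin{thm}\label{thm:jump}
Let $\alpha<s<\sqrt\alpha$. There exist $C,d_0>0$, depending only on $s$, such that if $d\ge d_0$, $p\ge Cp^\star$ and $r\ge C\log\log d$, then
\[
I_{p,r}\ge d^{0.9}.
\]
\end{thm}

\subsection{Consequences for graphs}

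\begin{cor}\label{cor:local}
Let $s<\sqrt\alpha$ and $\varepsilon>0$. Assume that $(\log n)^{400}\le d\le n^{o(1)}$, that $1\le r$ and $d^r\le n^{1/2-\varepsilon}$, and that $\cB(p)\le c\log d$, with $c$ as in Theorem~\ref{thm:info}.
\begin{enumerate}
\item[(a)] Every local rule of radius $r$ succeeds with probability $o(1)$.
\item[(b)] Reveal all the copies $u_1,\dots,u_p$ of a fixed node. Consider any partial matching between the neighbors of $u_1$ and those of $u_2$ that is computed from the $p$ balls of radius $r$. Its expected number of correct pairs is at most $\big(C\cB(p)/\log d+o(1)\big)d$.
\end{enumerate}
\end{cor}

The proof is in Appendix~\ref{app:local}. There are about $s^2d$ correct pairs in (b). So when $\cB(p)=o(\log d)$, an alignment cannot even be grown locally from a correct seed.

\paragraph{High-level proof strategy of Theorem~\ref{thm:info}.}
For two trees, \citet{GMS24} compute the second moment of the likelihood ratio. For $m$ trees, this second moment is $\E[R(\tau,\tau')^m]$, where $\tau,\tau'$ are independent and $R$ is the two-tree likelihood ratio. For $m\ge3$ it is infinite, already at depth one, because of nodes of large degree. Such nodes cannot all be excluded, since a deep tree contains many atypical ones. We proceed as follows.
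\begin{enumerate}
\item We construct a penalty $a(\tau)$ such that $R(\tau,\tau')e^{-a(\tau)-a(\tau')}$ is bounded in $L^m$, and such that $a$ has an exponential tail of rate larger than $2$.
\item The construction goes by induction on the depth. A child passes on to its parent only the part of its penalty that exceeds $0.47\log d$. Since the rate is larger than $2$, typically none of the $d$ children passes on anything.
\item What remains of the recursion for $R$ is a sum over partial matchings with small weights. We bound it by a product over the children, using a Br\'egman-type inequality. The loss in this inequality is of order $\sum_Ts^{2|T|}$, and this is where $s<\sqrt\alpha$ enters.
\end{enumerate}

\section{POLYNOMIAL-TIME UPPER BOUND}\label{sec:upper}

\subsection{Construction of the estimator}

Let $\alpha<s<\sqrt\alpha$. For an integer $K$, let $\cT$ be the set of trees with exactly $K$ edges, and put $M=|\cT|$ and $\rho=s^{K+1}$. Take the smallest $K$ such that $\rho M\ge10^5\log d$, and set
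\[
\Delta=\sqrt{\rho M},\qquad b=\lceil10^4/\rho\rceil,\qquad p_0=\lceil2b/s\rceil,\qquad p_1=\lceil2p_0/s^3\rceil.
\]
Otter's asymptotics give $(s/\alpha)^K\asymp K^{3/2}\log d$. Hence
\begin{equation}\label{eq:param}
K\asymp\log\log d,\qquad b\asymp p_0\asymp p_1\asymp p^\star,\qquad 5b\log d\le M\le(\log d)^C.
\end{equation}
Let $f=(f_T^{ds})_{T\in\cT}$ and $\bar f=f\,\1\{\|f\|\le d^{0.1}\}$. The \emph{signature} of a rooted tree $t$ is
\[
Y(t)=(ds)^{-1/2}\sum_i\bar f(t^i)\in\mathbb R^M.
\]
Let $(x,w)$ be an oriented edge of a graph. Its \emph{branch} is the tree of non-backtracking walks of length at most $K+2$ that begin with $(x,w)$, rooted at the walk $(x,w)$. We write $Y_j(x,w)$ for the signature of this branch in $G_j$.

The basic step learns the neighborhood of a node from a few graphs and then looks for it in the others. This two-stage pattern is that of \citet[Section 2.3]{EG26}, applied to one neighborhood at a time.

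\medskip\noindent\textsc{Extend}. The input is a set $J\subset[p_1]$ of size $p_0$, and a node $v_j$ of $G_j$ for each $j\in J$.
\begin{enumerate}
\item For $j\in J$, list the vectors $Y_j(v_j,w)$ over the neighbors $w$ of $v_j$. Round their coordinates to $d^{-1}\mathbb Z$ and sort each list lexicographically. The entries of the lists are called \emph{items}.
\item A \emph{bundle} is a set of $b$ items from distinct lists. It is \emph{heavy} if its sum has norm at least $b\Delta/2$. Scan the bundles in lexicographic order and select greedily a maximal family of disjoint heavy bundles. Let $\Theta$ be the set of their sums, normalized to unit length, and let
\[
\cA=\{y\in\mathbb R^M:\ \langle\theta,y\rangle\ge\Delta/8\text{ for some }\theta\in\Theta\}.
\]
\item For $j\notin J$, the \emph{score} of a node $x$ of $G_j$ is its number of neighbors $w$ with $Y_j(x,w)\in\cA$. If in each of these graphs one score exceeds all the others by $d^{0.9}$, return the corresponding nodes. Otherwise, fail.
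\end{enumerate}

\noindent\textsc{Complete}. Run \textsc{Extend}. If it does not fail, choose $J'\subset[p_1]\setminus J$ of size $p_0$, and run \textsc{Extend} again from the nodes returned for $j\in J'$. This supplies nodes for $j\in J$. Return the resulting $p$-tuple.

\medskip
The estimator starts from triangles, which are few enough to be searched exhaustively. Rare subgraphs were used as seeds in a similar way by \citet{BCLSS19}.
\begin{enumerate}
\item Call \textsc{Complete} on every input in which each $v_j$ lies on a triangle of $G_j$. Store the distinct outputs.
\item For each stored tuple $(u_1,\dots,u_p)$ not yet treated, call \textsc{Complete} on every input in which each $v_j$ is a neighbor of $u_j$. Store the new outputs.
\item Number the stored tuples, and let $\widehat\pi_j(u_j)$ be the number of $(u_1,\dots,u_p)$. If this does not define $p$ permutations, return arbitrary ones.
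\end{enumerate}

\subsection{Perfect recovery}

\begin{thm}\label{thm:algo}
Let $\alpha<s<\sqrt\alpha$. There exists $C$, depending only on $s$, such that the following holds. If $\log^2n\le d\le e^{\sqrt{\log n}}$ and $Cp^\star\le p\le n$, then with high probability
\[
\err(\widehat\pi,\pi^\star)=0,
\]
and $\widehat\pi$ is computed in $pn^2d^{O(p^\star)}$ arithmetic operations. Moreover, the score of \textsc{Extend} is a local rule of radius $O(\log\log d)$ that succeeds with probability $1-o(1)$.
\end{thm}

The proof is in Appendix~\ref{app:algo}. The running time is $pn^{2+o(1)}$ as soon as $\log d\le(\log n)^{1/(1+\kappa)-\varepsilon}$. Combining the two bounds gives Figure~\ref{fig:phase}.

\begin{cor}\label{cor:phase}
Assume $d\ge(\log n)^{400}$, $\log d=(\log n)^{o(1)}$ and $2\le p=(\log d)^{\gamma+o(1)}$, with $\gamma\ge0$ fixed. If $s>s_c(\gamma)$, partial recovery is possible in polynomial time, and so is perfect recovery when $\gamma>1$. If $s<s_c(\gamma)$, every local rule with $d^r\le n^{1/2-\varepsilon}$ succeeds with probability $o(1)$.
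\end{cor}

\begin{proof}
If $s<s_c(\gamma)$, then $s\le\alpha$ or $\kappa>\gamma$. So $\cB(p)=o(\log d)$ and Corollary~\ref{cor:local} applies. Now let $s>s_c(\gamma)$. If $\gamma\le1$, align each graph with $G_1$ by the algorithm of \citet{MWXY23}. If $\gamma>1$, delete edges at random if necessary, so that $s\in(s_c(\gamma),\sqrt\alpha)$. Then $\kappa<\gamma$ and Theorem~\ref{thm:algo} applies.
\end{proof}

\section{DISCUSSION}\label{sec:disc}

\paragraph{Comparison with the Gaussian model.}
\citet{EG26} bound the benefit of extra graphs by revealing the signal graph. This replaces the correlation by its square root, a change that their logarithmic factors absorb. In the sparse model, the same change is the gap between $\sqrt\alpha$ and $\alpha$. Our results show that both ends occur, and that the passage from one to the other takes place at the scale $p=(\log d)^{\Theta(1)}$. The scale is this small because a seed reduces the number of candidates for a node from $n$ to $d$.

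\paragraph{Limitations.}
The lower bound is unconditional, but it concerns local rules, like that of \citet{GMS24} for $p=2$. It is not a bound on low-degree polynomials or on all efficient algorithms. Theorem~\ref{thm:info} requires $r\le d^{0.003}$, which is why Corollary~\ref{cor:local} needs a polylogarithmic degree. Constant degrees are not covered. The algorithm is only quasi-polynomial when $p^\star\log d\gg\log n$. No numerical constant has been optimized.

\paragraph{Open questions.}
Does a low-degree lower bound hold for all $p\le cp^\star$? Does the jump of $I_{p,r}$ occur within a window of width $o(p^\star)$? How many graphs are needed when $d$ is constant?

\appendix

\section{Useful lemmas}\label{app:tools}

In all the appendices, $d$ is larger than a constant depending only on $s$.

\subsection{Tree polynomials}

\begin{lemma}\label{lem:poly}
Let $\lambda\ge1$ and $T\in\cX_r$.
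\begin{enumerate}
\item[(a)] The family $(f_U^\lambda)_{U\in\cX_r}$ is an orthonormal basis of $L^2(\GW_r^\lambda)$.
\item[(b)] If $t\sim P_\tau$, then $\E[f_T^{ds}(t)\mid\tau]=s^{|T|/2}f_T^d(\tau)$.
\item[(c)] For even $\ell$ and $T\ne\bullet$, we have $\|f_T^\lambda\|_\ell\le(\ell|T|)^{|T|}$ under $\GW_r^\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is in Theorem~4 of \citet{GMS24}. Part (b) underlies the diagonalization of \citet{MM25}, and follows by induction on $|T|$. Indeed, given $\tau$, the children of the root contribute independent factors to \eqref{eq:gen} with $\lambda=ds$. The $i$-th factor has mean $1+d^{-1/2}\sum_Us^{(|U|+1)/2}z_Uf_U^d(\tau^i)$. So the conditional mean of the series is the series with $\lambda=d$, evaluated at $\tau$ and at the variables $s^{(|U|+1)/2}z_U$. It remains to use $|T|=\sum_UT_U(|U|+1)$.

For (c), let the root of $T$ have $k$ children. For $z\in\mathbb R^k$, put
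\[
g_z=\lambda^{-1/2}\sum_{i\le k}z_if^\lambda_{T^i},\qquad \mathcal E(z)=e^{-\lambda\E g_z}\prod_i(1+g_z(t^i)).
\]
By \eqref{eq:gen}, the coefficient of $z_1\cdots z_k$ in $\mathcal E(z)$ is $f_T^\lambda(t)\prod_U\sqrt{T_U!}$. The exponential formula for Poisson processes gives
\[
\E\prod_{j\le\ell}\mathcal E(z^j)=\exp\Big(\lambda\sum_{A\subset[\ell],\,|A|\ge2}\E\prod_{j\in A}g_{z^j}\Big).
\]
The coefficient of $\prod_{j,i}z^j_i$ on the right is a sum over at most $(\ell k)^{\ell k}$ partitions of $[\ell]\times[k]$, whose blocks have sizes between $2$ and $\ell$. By H\"older's inequality and $\lambda\ge1$, each term is at most $\prod_i\|f^\lambda_{T^i}\|_\ell^\ell$. Hence $\|f_T^\lambda\|_\ell\le(\ell k)^k\prod_i\|f^\lambda_{T^i}\|_\ell$, and we conclude by induction.
\end{proof}

Let $\lambda\in\{d,ds\}$, and let $\cT\subset\cX_r$ consist of trees having between $1$ and $C\log\log d$ edges. Put $f=(f^\lambda_T)_{T\in\cT}$ and $\bar f=f\1\{\|f\|\le d^{0.1}\}$. By (c), every fixed moment of $\|f\|$ is at most $d^{o(1)}$. With (a), this gives, uniformly in $r$,
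\begin{equation}\label{eq:trunc}
\E\|f\|^4\le d^{o(1)},\qquad\E\|f-\bar f\|^2\le d^{-20},\qquad\|\E\bar f\|\le d^{-10},\qquad\E[\bar f\bar f^\top]\preceq I.
\end{equation}

\subsection{Poisson sums}

\begin{lemma}\label{lem:poisson}
Let $\mathcal P$ be a Poisson process with finite intensity $\Lambda$ on a countable set. Let $\varphi$ take values in a separable $L^m$ space with $m\ge2$, or in a separable Hilbert space, in which case we set $m=2$. Write $\|\cdot\|$ for the norm. Assume $\|\varphi\|\le\delta$, and put $v=\int\|\varphi\|^2d\Lambda$ and $\xi=\int\varphi\,d(\mathcal P-\Lambda)$.
\begin{enumerate}
\item[(a)] For a numerical $c>0$ and all $y>0$, $\ \P(\|\xi\|>y)\le2\exp\big(-cy^2/(mv+\delta y)\big)$.
\item[(b)] In the Hilbert case, let $\Sigma=\int\varphi\otimes\varphi\,d\Lambda$. If $\|\Sigma\|_{op}\le0.99$, $v\le\delta^{-1/5}$, and $\delta$ is smaller than a numerical constant, then
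\[
\E\big[e^{\|\xi\|^2/2};\ \|\xi\|\le\delta^{-1/4}\big]\le6e^{50v}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For a sum of independent centered vectors, with norms at most $\delta$ and total second moment $v$, (a) is the Bernstein inequality of \citet[Theorem 3.4]{Pin94}, since $L^m$ is $(2,\sqrt{m-1})$-smooth. The Poisson case follows by binomial approximation.

For (b), projections and Fatou's lemma reduce the problem to finite dimension. Put
\[
\Gamma(g)=\int|\langle g,\varphi\rangle|^3e^{|\langle g,\varphi\rangle|}\,d\Lambda.
\]
If $\|x\|\le\delta^{-1/4}$ and $g\sim\mathcal N(x,I)$, then $\E\Gamma(g)\le C\delta^{-3/4}\int\|\varphi\|^3d\Lambda\le C\delta^{1/20}\le1/2$. So $\Gamma(g)\le1$ with probability at least $1/2$. After a Gaussian change of measure, this reads
\[
e^{\|x\|^2/2}\le2\,\E_{g\sim\mathcal N(0,I)}\big[e^{\langle g,x\rangle};\ \Gamma(g)\le1\big].
\]
The exponential formula gives $\E e^{\langle g,\xi\rangle}\le\exp(\frac12\langle g,\Sigma g\rangle+\Gamma(g))$ for fixed $g$. The expectation in (b) is therefore at most $2e\det(I-\Sigma)^{-1/2}\le6e^{50v}$, because $\Sigma$ has trace $v$.
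\end{proof}

\subsection{Coupling graphs and trees}

We \emph{mark} each edge of $H$ with its $p$ retention indicators. The following coupling is standard, see \citet{NR06}.

\begin{lemma}\label{lem:coupling}
Let $x_1,\dots,x_L$ be distinct nodes. Take $L$ independent marked $\GW_r^d$ trees. Label their roots $x_1,\dots,x_L$, and give all other nodes independent uniform labels in $[n]$. Call a child of a root \emph{clean} if no label of its subtree, including its own, occurs twice in the forest. The forest can be coupled with the marked graph $H$ so that the following holds.
\begin{enumerate}
\item Every neighbor of $x_l$ in $H$ is the label of a child of root $l$, or is an earlier root that has a child labeled $x_l$.
\item If a clean child of root $l$ has label $w$, then $\{x_l,w\}\in H$. The non-backtracking walks of length at most $r$ that begin with $(x_l,w)$ are exactly the downward paths through this child, with the same marks.
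\end{enumerate}
\end{lemma}

\begin{proof}
Visit the nodes of depth less than $r$, one generation of the forest after another. When a label $v$ is visited for the first time, decide all the pairs $\{v,w\}$ that are still undecided. Such a pair is an edge if the current node has a child labeled $w$, and it takes the marks of the first such child. The numbers of children with each label are independent $\Poi(d/n)$ variables, independent of the past. Sampling the remaining pairs independently thus gives $H$ its correct law. The first claim holds by construction. For the second, consider a node of depth less than $r$ in the subtree of a clean child. Its label is joined exactly to the labels of its parent and of its children.
\end{proof}

\section{Proof of Theorem \ref{thm:info}}\label{app:info}

\subsection{First definitions and main proposition}

For $\tau,\tau'\in\cX_k$, let
\[
R_k(\tau,\tau')=\sum_t\frac{P_\tau(t)P_{\tau'}(t)}{Q_k(t)}.
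\]
This kernel is nonnegative and symmetric, and it has mean $1$ in each variable under $\nu_k$. The function $P_\tau/Q_k$ is bounded by $1/\nu_k(\tau)$. So Lemma~\ref{lem:poly} and Parseval's identity give
\begin{equation}\label{eq:spectral}
R_k(\tau,\tau')=\sum_{T\in\cX_k}s^{|T|}f_T^d(\tau)f_T^d(\tau').
\end{equation}
If $s\le\alpha$, the theorem follows by revealing $\tau$, as in \citet{MM25}:
\[
I_{p,r}\le I(t_p;\tau)\le\log\E R_r(\tau,\tau)\le\log\sum_Ts^{|T|}<\infty.
\]
From now on, we assume $\alpha<s<\sqrt\alpha$.

By Theorem~4 of \citet{GMS24}, the right side of \eqref{eq:spectral} is the density, with respect to $\nu_k\otimes\nu_k$, of a pair of correlated trees defined recursively as follows. The roots carry $\Poi(ds)$ correlated pairs of subtrees, and each root carries $\Poi(d(1-s))$ further independent $\GW^d$ subtrees. Summing over the positions of the correlated pairs gives the recursion of \citet{GML24}. If the roots of $\tau$ and $\tau'$ have $N$ and $N'$ children, then
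\begin{equation}\label{eq:rec}
R_{k+1}(\tau,\tau')=e^{ds}(1-s)^{N+N'}Z(w),\qquad w_{ij}=\frac{sR_k(\tau^i,\tau'^j)}{d(1-s)^2}.
\end{equation}
Here $Z(w)=\sum_{\mathcal M}\prod_{(i,j)\in\mathcal M}w_{ij}$, where $\mathcal M$ ranges over the partial matchings between $[N]$ and $[N']$.

\begin{lemma}\label{lem:bregman}
For every nonnegative $N\times N'$ matrix $w$ and every $y>0$,
\[
Z(w)\le\Big(\frac{e^{y-1}}y\Big)^N\prod_{j\le N'}\Big[\Big(1+y\sum_iw_{ij}\Big)\exp\Big(1\wedge\frac12\sum_iw_{ij}^2\Big)\Big].
\]
\end{lemma}

We prove this lemma in Section~\ref{sec:bregman}. The core of the argument is the next proposition, in which $e^{-\infty}=0$.

\begin{prop}\label{prop:penalty}
Let $\beta=2.2$ and $m_0=20000$. There exist $C_1,d_0\ge1$, depending only on $s$, such that the following holds. Let $d\ge d_0$, let $m\ge m_0$ be an integer, and assume that $B:=C_1\cB(m)\le0.01\log d$. Then for every $k\le d^{0.003}$ there is a function $a:\cX_k\to[0,\infty]$ such that, under $\nu_k$,
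\begin{enumerate}
\item[(i)] $\|R_k(\tau,\cdot)e^{-a(\cdot)}\|_m\le e^{a(\tau)}$ for every $\tau\in\cX_k$;
\item[(ii)] $\E[e^{\beta a};\,a<\infty]\le e^B$;
\item[(iii)] $\P(a=\infty)\le(2d)^k\exp(-d^{0.006})$.
\end{enumerate}
\end{prop}

\subsection{Conclusion}

Take $m=2p\vee m_0$. Since $\cB(m)\le(m/p)\cB(p)\le m_0\cB(p)$, the proposition applies with $k=r$ when $c$ is small. Let $q_\ell=\P(\ell-1\le a(\tau)<\ell)$ for $\ell\ge1$. Conditionally on this event, the density of $(t_1,\dots,t_m)$ with respect to $Q_r^{\otimes m}$ has second moment
\[
q_\ell^{-2}\,\E\big[R_r(\tau,\tau')^m;\ a(\tau),a(\tau')\in[\ell-1,\ell)\big]\le e^{2m\ell}/q_\ell,
\]
by (i). Let $P^{(m)}$ be the law of $(t_1,\dots,t_m)$. By convexity of the divergence and the bound $P_\tau/Q_r\le1/\nu_r(\tau)$,
\[
\KL(P^{(m)},Q_r^{\otimes m})\le\sum_{\ell\ge1}q_\ell\Big(2m\ell+\log\frac1{q_\ell}\Big)+m\,\E\Big[\log\frac1{\nu_r(\tau)};\ a(\tau)=\infty\Big].
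\]
By (ii) and Jensen's inequality, $\sum_\ell\ell q_\ell\le B+1$. Also $q\log(1/q)\le\ell q+e^{-\ell}$. So the first term is at most $CmB$.

For the second term, let $n_\tau$ be the number of nodes of $\tau$. The probability $\nu_r(\tau)$ is at least the product of the Poisson probabilities of the offspring numbers. Hence $\log(1/\nu_r(\tau))\le(d+1)n_\tau^2$. Minkowski's inequality gives $\|n_\tau\|_4\le(3d)^r$ by induction on $r$. By Cauchy--Schwarz, (iii) and $r\le d^{0.003}$, the second term is at most $m$.

Finally, $\KL(P^{(m)},Q_r^{\otimes m})=\sum_{j\le m}I_{j,r}$, and $I_{j,r}$ is nondecreasing in $j$ by exchangeability. Therefore $(m/2)I_{p,r}\le CmB$, which proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:penalty}}

By \eqref{eq:B}, we have $m\le(\log d)^C$. For $k=0$, take $a=0$. Suppose that $a$ has been constructed at depth $k$, with $k+1\le d^{0.003}$. Write $R=R_k$ and $\nu=\nu_k$. Norms and expectations of functions on $\cX_k$ refer to $\nu$, and kernels are also viewed as operators on $L^2(\nu)$. By (iii), $\nu(a=\infty)\le d^{-10}$. All the estimates below are uniform in $k$ and $m$.

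\step{Step 1: damping the kernel.} Put
\[
A=0.47\log d,\qquad\psi=e^{-(a-A)_+},\qquad\widetilde R(x,x')=\psi(x)R(x,x')\psi(x').
\]
Let $\widetilde\nu$ be the finite measure with density $\psi^{-\beta}\1\{a<\infty\}$ with respect to $\nu$. Since $0.47\beta=1.034$ and $e^B\le d^{0.01}$, property (ii) gives
\begin{equation}\label{eq:rare}
\nu(\psi\ne1)\le d^{-1.02},\qquad\sum_x|\widetilde\nu(x)-\nu(x)|\le d^{-1.02},\qquad\|e^{a\wedge A}\|_\beta\le d^{0.005}.
\end{equation}
By (i), we can write $\widetilde R(x,x')=e^{a(x)\wedge A}W(x,x')e^{a(x')\wedge A}$ with $\|W(x,\cdot)\|_m\le1$. Since $1/m+1/\beta\le1/2$, H\"older's inequality yields
\begin{equation}\label{eq:rows}
\sup_x\|\widetilde R(x,\cdot)\|_m\le d^{0.94},\qquad\sup_x\|\widetilde R(x,\cdot)\|_2\le d^{0.475},\qquad\E_x\|\widetilde R(x,\cdot)\|_m^2\le d^{0.95}.
\end{equation}

\step{Step 2: separating the small trees.} In this proof, let $\cT=\{T\in\cX_k\setminus\{\bullet\}:s^{|T|}\ge1/m\}$. These trees have $O(\log\log d)$ edges. Let $f=(f_T^d)_{T\in\cT}$ and $\bar f$ be as in \eqref{eq:trunc}. Define
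\[
L=\sum_{T\in\cT}s^{|T|}f_T\otimes f_T,\qquad\bar L=\sum_{T\in\cT}s^{|T|}\bar f_T\otimes\bar f_T,\qquad S=\widetilde R-1-\bar L.
\]
Then
\[
S=(\psi\otimes\psi)(R-1-L)+\big[(\psi\otimes\psi-1)(1+L)+L-\bar L\big].
\]
By \eqref{eq:trunc}, \eqref{eq:rare} and H\"older's inequality, the bracket has Hilbert--Schmidt norm at most $d^{-0.2}$. The spectrum of $R-1-L$ is given by \eqref{eq:spectral}, and multiplication by $\psi$ is a contraction. Hence
\begin{equation}\label{eq:S}
\|S\|_{op}\le2/m,\qquad m\|S\|_{HS}^2\le3\cB(m).
\end{equation}
Since $|\bar L|\le d^{0.2}$, the bounds \eqref{eq:rows} hold for $S$ up to a factor $3$.

Let $\bar S=\E_xS(x,\cdot)$. The function $1-\E_x\widetilde R(x,\cdot)$ takes values in $[0,1]$ and has mean at most $2\nu(\psi\ne1)$. Also $|\E_x\bar L(x,\cdot)|\le d^{-9}$. Therefore
\begin{equation}\label{eq:Sbar}
\bar S\le d^{-9}\ \text{ pointwise},\qquad\|\bar S\|_2\le2d^{-0.51}.
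\end{equation}

\step{Step 3: the new penalty.} Let $\tau\in\cX_{k+1}$ have root subtrees $\tau^1,\dots,\tau^N$. Define
\begin{gather*}
X_0=\frac{N-d}{\sqrt d},\qquad X_T=\frac1{\sqrt d}\sum_i\bar f_T(\tau^i),\qquad\Xi=\sum_{T\in\cT}s^{|T|+1}X_T^2,\\
h=\frac sd\sum_iS(\tau^i,\cdot),\qquad V=\frac1d\sum_i\|\widetilde R(\tau^i,\cdot)\|_2^2,\qquad
\cQ=0.44X_0^2+1.2\,\Xi+12md\|h\|_2^2.
\end{gather*}
Let $C_s=1+\sum_Ts^{2|T|}$, which is finite. Call $\tau$ \emph{regular} if
\[
a(\tau^i)<\infty\ \text{ for all }i,\qquad\cQ\le d^{0.008},\qquad V\le C_s,\qquad\|h_+\|_m\le d^{-0.01}.
\]
For regular $\tau$, set
\[
a'(\tau)=\frac\cQ2+\sum_i\log\frac1{\psi(\tau^i)}+90C_s+2.
\]
Otherwise, set $a'(\tau)=\infty$. We show that $a'$ satisfies (i)--(iii) at depth $k+1$.

\step{Step 4: proof of (ii) and (iii).} Under $\nu_{k+1}$, the $\tau^i$ form a Poisson process of intensity $d\nu$. Define a map into $\mathbb R\oplus\mathbb R^{\cT}\oplus L^2(\nu)$ by
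\[
\varphi(x)=\sqrt{\frac{2.22}d}\Big(\sqrt{0.44},\ \big(\sqrt{1.2s^{|T|+1}}\,\bar f_T(x)\big)_{T\in\cT},\ s\sqrt{12m}\,S(x,\cdot)\Big).
\]
By Step 2, $\|\varphi\|\le\delta:=d^{-0.02}$. For $\Lambda\in\{d\nu,d\widetilde\nu\}$, let $\xi_\Lambda=\sum_i\varphi(\tau^i)-\int\varphi\,d\Lambda$, and let $v$ and $\Sigma$ be as in Lemma~\ref{lem:poisson}. We claim that, for both choices of $\Lambda$,
\begin{equation}\label{eq:three}
\big|\sqrt{2.22\cQ}-\|\xi_\Lambda\|\big|\le1,\qquad v\le100\,\cB(m),\qquad\|\Sigma\|_{op}\le0.99.
\end{equation}
Take first $\Lambda=d\nu$. The number $\sqrt{2.22\cQ}$ is the norm of $\sum_i\varphi(\tau^i)$ after centering the first coordinate only. By \eqref{eq:trunc} and \eqref{eq:Sbar}, the other coordinates have a mean of norm $O(\sqrt m\,d^{-0.01})=o(1)$. By \eqref{eq:S}, $v\le2.22(0.44+1.2+36)\cB(m)$. The norm of $\Sigma$ is at most the sum of the norms of its diagonal blocks on $\mathbb R\oplus\mathbb R^\cT$ and on $L^2(\nu)$. Since $1.2s^2\le0.44$, the bounds \eqref{eq:trunc} and \eqref{eq:S} give
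\[
\|\Sigma\|_{op}\le2.22\,(0.44+o(1)+48/m)\le0.985.
\]
By \eqref{eq:rare}, replacing $\nu$ with $\widetilde\nu$ changes the mean, $v$ and $\Sigma$ by $o(1)$. This proves \eqref{eq:three}.

For (ii), weighting the process by $\prod_i\psi(\tau^i)^{-\beta}\1\{a(\tau^i)<\infty\}$ turns its intensity into $d\widetilde\nu$. The normalizing factor is $e^{d(\widetilde\nu(\cX_k)-1)}\le2$. By \eqref{eq:three} and $\beta<2.22$, we have $\beta\cQ\le\|\xi_{d\widetilde\nu}\|^2+C$. Regularity implies $\|\xi_{d\widetilde\nu}\|\le d^{0.005}=\delta^{-1/4}$. Lemma~\ref{lem:poisson}(b) then gives
\[
\E[e^{\beta a'};\,a'<\infty]\le Ce^{5000\,\cB(m)}.
\]
Here $C$ depends only on $s$, and not on $C_1$. Since $\cB(m)\ge1$, we obtain (ii) by fixing $C_1$ large enough.

For (iii), we apply Lemma~\ref{lem:poisson}(a) three times, with intensity $d\nu$.
\begin{itemize}
\item By \eqref{eq:three}, $\P(\cQ>d^{0.008})\le\P(\|\xi_{d\nu}\|>d^{0.004})\le\exp(-d^{0.007})$.
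\item The summands of $V$ lie in $[0,d^{-0.05}]$, and $\E V\le\|R\|_{HS}^2\le C_s-1$. So $\P(V>C_s)\le\exp(-d^{0.04})$.
\item In $L^m$, the function $h-s\bar S$ is a compensated sum whose terms have norm at most $3d^{-0.06}$ and total second moment at most $3d^{-0.05}$. By \eqref{eq:Sbar}, $h_+\le|h-s\bar S|+d^{-9}$. So $\P(\|h_+\|_m>d^{-0.01})\le\exp(-d^{0.02})$.
\end{itemize}
Thus $\P(a'=\infty)\le d\,\nu(a=\infty)+\exp(-d^{0.006})$, which gives (iii).

\step{Step 5: a product bound.} We turn to (i), and may assume that $\tau$ is regular. Put $z=sX_0/\sqrt d$, and define two functions on $\cX_k$:
\[
g=\frac1{\sqrt d}\sum_{T\in\cT}s^{|T|+1}X_T\bar f_T,\qquad\eta=1\wedge\frac6{d^2}\sum_i\widetilde R(\tau^i,\cdot)^2.
\]
Regularity gives $N\le2d$, $|z|\le d^{-0.49}$ and $|g|\le d^{-0.39}$. By construction,
\begin{equation}\label{eq:col}
1-s+\frac sd\sum_i\widetilde R(\tau^i,\cdot)=1+z+g+h.
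\end{equation}
Let $\tau'$ be regular, with statistics $N',X_0',X_T',\Xi'$. A matching uses each row and each column at most once, and $\psi\le1$. So replacing $R$ with $\widetilde R$ in \eqref{eq:rec} loses at most the factor $\prod_i\psi(\tau^i)\prod_j\psi(\tau'^j)$. Apply Lemma~\ref{lem:bregman} with $y=1-s$, and note that $s^2/(2(1-s)^4)\le6$. We obtain
\begin{equation}\label{eq:prod}
R_{k+1}(\tau,\tau')\prod_i\psi(\tau^i)\prod_j\psi(\tau'^j)\le e^{-dz}\prod_j\big[(1+z+g+h)e^\eta\big](\tau'^j).
\end{equation}
Let $\widehat h=h/(1+z+g)$, which is at least $-1$ by \eqref{eq:col}, and let $F=(1+\widehat h)e^\eta$. Then
\[
(1+z+g+h)e^\eta\le(1+z)\,e^{g/(1+z)}\,F.
\]
The first two factors are controlled by
\begin{align*}
-dz+N'\log(1+z)&=sX_0X_0'-\tfrac12s^2X_0^2+o(1)\le0.22(X_0^2+X_0'^2)+1,\\
\frac1{1+z}\sum_jg(\tau'^j)&=\frac1{1+z}\sum_{T\in\cT}s^{|T|+1}X_TX_T'\le0.55(\Xi+\Xi').
\end{align*}
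The first inequality uses $s^2\le0.44(0.44+s^2)$, which holds because $s^2<\alpha<0.345$. The penalty $a'(\tau')$ absorbs the terms in $X_0'$, $\Xi'$ and $\psi(\tau'^j)$. Hence
\begin{equation}\label{eq:prod2}
R_{k+1}(\tau,\tau')e^{-a'(\tau')}\le\frac{\exp(1+0.22X_0^2+0.55\,\Xi)}{\prod_i\psi(\tau^i)}\prod_jF(\tau'^j).
\end{equation}
This also holds when $\tau'$ is not regular, since the left side is then zero.

\step{Step 6: proof of (i).} Under $\tau'\sim\nu_{k+1}$, the $L^m$ norm of $\prod_jF(\tau'^j)$ equals $\exp(\frac dm\E[F^m-1])$. By \eqref{eq:prod2} and the definition of $a'$, it remains to prove that
\begin{equation}\label{eq:F}
\frac dm\,\E[F^m-1]\le0.05\,\Xi+6md\|h\|_2^2+90V+1.
\end{equation}
We split $\cX_k$ into three sets.

On $\{h>1/m\}$, we have $F\le e(m+2)h_+$. This set contributes at most $(e(m+2)d^{-0.01})^m\le d^{-2}$ to $\E F^m$.

On $\{h\le1/m,\ \max_i\widetilde R(\tau^i,\cdot)>d^{0.97}\}$, we have $F^m\le e^{m+2}$. By \eqref{eq:rows} and Markov's inequality, this set has measure at most $2d^{1-0.03m}$. So it also contributes at most $d^{-2}$.

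On the remaining set, \eqref{eq:col} gives $\sum_i\widetilde R(\tau^i,\cdot)\le3d$, so that $\eta\le18d^{-0.03}\le1/m$. Moreover, $-1\le\widehat h\le2/m$. Taylor's formula gives
\[
F^m\le1+m\widehat h+4m^2\widehat h^2+15m\eta.
\]
The right side is nonnegative on all of $\cX_k$, so we may integrate it over the whole space. This gives
\[
\frac dm\,\E[F^m-1]\le d\,\E\widehat h+5md\|h\|_2^2+90V+o(1).
\]
Finally,
\[
\widehat h=\frac h{1+z}-\frac{hg}{(1+z)(1+z+g)}.
\]
By symmetry of $S$ and \eqref{eq:Sbar}, $\E h=\frac sd\sum_i\bar S(\tau^i)\le2d^{-9}$. By \eqref{eq:trunc}, $d\|g\|_2^2\le\Xi$. Therefore
\[
d\,\E\widehat h\le2d\|h\|_2\|g\|_2+o(1)\le0.05\,\Xi+20d\|h\|_2^2+o(1).
\]
This proves \eqref{eq:F} and completes the induction. \qed

\subsection{Proof of Lemma \ref{lem:bregman}}\label{sec:bregman}

We adapt the random-order entropy method of \citet{Rad97} and \citet{CK09}. Draw a partial matching with probability proportional to its weight. Let $x_{ij}$ be the probability that it contains $(i,j)$. Let $u_i>0$ and $v_j>0$ be the probabilities that row $i$ and column $j$ are unmatched. If $\mathsf H$ is the entropy of the matching, then
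\[
\log Z(w)=\mathsf H+\sum_{i,j}x_{ij}\log w_{ij}.
\]
Deleting $(i,j)$ from a matching leaves $i$ unmatched, so $x_{ij}\le w_{ij}u_i$.

Give the columns independent uniform times $\theta_j\in[0,1]$, and reveal their partners in that order. Call row $i$ \emph{free for $j$} if it is not matched with an earlier column. We predict the partner of $j$ by giving weight $v_j$ to being unmatched, and weight $x_{ij}/(1-\theta_j(1-u_i))$ to each free row $i$. Let $D_j$ be the total weight. The entropy is at most the cross-entropy of any prediction. With the chain rule and the identity
\[
(1-u)\int_0^1\log(1-\theta(1-u))\,d\theta=u-1-u\log u,
\]
this gives
\[
\mathsf H\le-\sum_{i,j}x_{ij}\log x_{ij}-\sum_jv_j\log v_j+\sum_i(u_i-1-u_i\log u_i)+\sum_j\E\log D_j.
\]
Given $\theta_j=\theta$, row $i$ is free for $j$ with probability $1-\theta(1-u_i-x_{ij})$. Hence
\[
\E[D_j\mid\theta_j=\theta]=1+\sum_i\frac{\theta x_{ij}^2}{1-\theta(1-u_i)}\le\frac1{1-\theta}\wedge\Big(1+\theta\sum_iw_{ij}^2\Big),
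\]
since the denominators are at least $(1-\theta)\vee u_i$. By Jensen's inequality, $\E\log D_j\le1\wedge\frac12\sum_iw_{ij}^2$.

Next, $u-u\log u\le y-u\log y$ and $\sum_iu_i=N-\sum_{i,j}x_{ij}$. So
\[
\log Z(w)\le N(y-1-\log y)+\sum_j\Big[\sum_ix_{ij}\log\frac{yw_{ij}}{x_{ij}}+v_j\log\frac1{v_j}\Big]+\sum_j\E\log D_j.
\]
By Jensen's inequality, the $j$-th bracket is at most $\log(1+y\sum_iw_{ij})$. \qed

\section{Proof of Corollary \ref{cor:local}}\label{app:local}

We have $r\le\log n\le d^{0.003}$, so Theorem~\ref{thm:info} applies. Use Lemma~\ref{lem:coupling} at depth $r+1$, with $L=\lfloor n^{\varepsilon/2}\rfloor$ fixed nodes, the first of which is $u$. The size of the forest has second moment $O(L^2d^{2r+2})=o(n)$. So with high probability no label is repeated, and the balls of radius $r$ agree with the trees. It is enough to prove both claims on trees.

\step{Part (a).} If the rule succeeds, it ranks the copy of $u$ first among the copies of the $L$ nodes. Present the $L$ corresponding trees in a uniformly random order, along with $t_1,\dots,t_{p-1}$. Consider the reference law under which all $L$ trees are independent of $t_1,\dots,t_{p-1}$. Given the position of the true candidate, the divergence of the data from this law is $I_{p,r}$. By Fano's inequality, the probability of finding that position is at most
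\[
\frac{I_{p,r}+\log2}{\log L}\le\frac{C\log d}{\varepsilon\log n}=o(1).
\]

\step{Part (b).} The data are the lists of root subtrees of $t_1,\dots,t_p$, each in an independent uniform order. Exchanging the roles of lists $2$ and $j$, the procedure also gives a matching between lists $1$ and $j$. Let $W_j$ be its number of correct pairs. Then $\E W_j=\E W_2$.

Let $\P^0$ be the law under which the number of children of the root of $\tau$, their marks and the orders are distributed as before, but all the listed subtrees are independent with law $Q_{r-1}$. Summing over the children of the root,
\[
\KL(\P,\P^0)\le d\sum_{j\le p}I_{j,r-1}\le d(p-1)I_{p,r}.
\]
Under $\P^0$, condition on the children and their marks, on the lists, and on the first order. The other orders remain independent and uniform. If list $j$ has length $N_j$, any $\ell$ pairs of the $j$-th matching are all correct with probability at most $(N_j-\ell)!/N_j!$. So $\binom{W_j}\ell$ has conditional mean at most $1/\ell!$, and $d^{W_j}$ has conditional mean at most $e^d$. The Donsker--Varadhan inequality now gives
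\[
(p-1)\log d\cdot\E W_2\le\KL(\P,\P^0)+\log\E^0d^{\sum_{j\ge2}W_j}\le d(p-1)(I_{p,r}+1).
\]
The failure of the coupling adds $o(d)$ to $\E W_2$, by Cauchy--Schwarz. \qed

\section{Proofs of Theorems \ref{thm:jump} and \ref{thm:algo}}\label{app:algo}

We use the notation of Section~\ref{sec:upper}.

\subsection{Analysis of \textsc{Extend} on trees}

Let $\tau,\tau'$ be independent marked $\GW^d_{K+2}$ trees. Fix $J$ of size $p_0$ and an index $j_0\notin J$. If child $i$ of the root of $\tau$ is kept in copy $j$, let $Y_{j,i}$ be the signature of its subtree in that copy. The rounded vectors $Y_{j,i}$ with $j\in J$ form the lists of \textsc{Extend}.

To allow for short cycles in the graph, we let these lists be slightly corrupted. A \emph{perturbation} specifies, for each list, at most $7$ vectors to delete if present and at most $7$ vectors to insert. All of them lie in $(d^{-1}\mathbb Z\cap[-d,d])^M$. By \eqref{eq:param}, there are at most $\exp((\log d)^C)$ perturbations.

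\begin{prop}\label{prop:extend}
With probability at least $1-\exp(-d^{0.6})$, the following holds for the set $\cA$ built from every perturbation of the lists. In copy $j_0$, the root of $\tau$ has score at least $d^{0.95}$, and the root of $\tau'$ has score at most $d^{0.7}$.
\end{prop}

\begin{proof}
The root of $\tau$ has at most $2d$ children, except with probability $e^{-d/3}$. We work on this event, on which $|\Theta|\le d^2$.

\step{Step 1: one child.} Let $\sigma\sim\GW^d_{K+1}$ and $t\sim P_\sigma$, and put $\mu(\sigma)=\E[Y(t)\mid\sigma]$. By Lemma~\ref{lem:poly}(b) and \eqref{eq:trunc},
\[
\E\|\mu(\sigma)-\sqrt\rho\,\zeta\|\le d^{-9},\qquad\text{where }\zeta=d^{-1/2}\sum_l\big(f_T^d(\sigma^l)\big)_{T\in\cT}.
\]
The vector $\zeta$ is a centered Poisson sum with identity covariance. So $\|\zeta\|^2$ has mean $M$ and variance at most $2M+d^{-1+o(1)}$. Therefore $\|\mu(\sigma)\|\ge0.9\Delta$ with probability $1-o(1)$.

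Call $\sigma$ \emph{tame} if $d^{-1}\sum_l\E_{t'\sim P_{\sigma^l}}[\bar f(t')\bar f(t')^\top]\preceq2I$. By \eqref{eq:trunc}, this matrix has mean at most $I$, and variance at most $d^{-1+o(1)}$ in Frobenius norm. So $\sigma$ is tame except with probability $d^{-1+o(1)}$.

Let $\|\theta\|\le d^{0.3}$. Given $\sigma$, the variable $\langle\theta,Y(t)\rangle$ is a sum of independent terms bounded by $1$. We use $e^u\le1+u+u^2$ on $[-1,1]$, first given $\sigma$, and then in the exponential formula for $t\sim Q_{K+1}$. This gives
\begin{equation}\label{eq:mgf}
\E\big[e^{\langle\theta,Y(t)-\mu(\sigma)\rangle}\mid\sigma\big]\le e^{2\|\theta\|^2}\ \text{ for tame }\sigma,\qquad\E\,e^{\langle\theta,Y(t)\rangle}\le2e^{\|\theta\|^2}.
\end{equation}

\step{Step 2: few bundles are noisy.} Write $\mu_i=\mu(\tau^i)$. Call child $i$ \emph{strong} if $\|\mu_i\|\ge0.9\Delta$ and $i$ is kept in at least $b$ of the copies in $J$. Each child is strong with probability $1-o(1)$. By Poisson tail bounds, except with probability $2\exp(-d^{0.7})$, at least $d/2$ children are strong and at most $d^{0.7}$ are not tame.

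Condition on the unmarked tree $\tau$ and on the marks in $J$ of the root edges. The vectors $Y_{j,i}$ with $j\in J$ are then independent. Call a bundle of unperturbed items from tame children \emph{noisy} if
\[
\Big\|\sum(Y_{j,i}-\mu_i)\Big\|>b\Delta/10,
\]
where the sum is over its items. Note that $b\Delta/10\ge10\sqrt{bM}$. Using \eqref{eq:mgf} on a $1/2$-net of the unit sphere, a given bundle is noisy with probability at most $5^Me^{-25M/8}\le e^{-M}$.

There are at most $d^{2b}$ bundles, and $d^{2b}e^{-M}\le e^{-1}$ by \eqref{eq:param}. Disjoint bundles are independent. So there are fewer than $d^{0.7}$ disjoint noisy bundles, except with probability $\exp(-d^{0.7})$. In that case, some set of at most $bd^{0.7}$ items meets every noisy bundle. The events of this step do not depend on the perturbation, and we assume from now on that they hold.

\step{Step 3: many children are learned.} Fix a perturbation. Call an item \emph{spoiled} if it is in the set just found, comes from a child that is not tame, or is deleted or inserted. At most $d^{0.75}$ items are spoiled. Rounding changes the sum of a bundle by $o(1)$.

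Every strong child without spoiled items provides a bundle whose sum has norm at least $0.8b\Delta-o(1)$. So there are at least $d/3$ disjoint heavy bundles. Each of them meets a selected bundle, by maximality. Hence at least $d/(3b)$ bundles are selected, and at least $d/(4b)$ of these contain no spoiled item.

Let $\theta\in\Theta$ be the direction of such a bundle. Summing over its items,
\[
\sum\langle\theta,\mu_i\rangle\ge b\Delta/2-b\Delta/10-o(1).
\]
So one of the items comes from a tame child $i$ with $\langle\theta,\mu_i\rangle\ge\Delta/4$. A child has at most $p_0$ items. Thus at least $d/(4bp_0)=d^{1-o(1)}$ distinct children have this property for some $\theta\in\Theta$.

\step{Step 4: the scores.} Condition on the unmarked tree $\tau$ and on all its marks in $J$. This fixes $\cA$. The children found in Step 3 behave independently in copy $j_0$. Each is kept with probability $s$. By \eqref{eq:mgf}, its signature then lies in $\cA$ with probability at least $1-e^{-\Delta^2/512}\ge1/2$. By Chernoff's bound, the root of $\tau$ has score at least $d^{0.95}$, except with probability $\exp(-d^{0.9})$.

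The tree $\tau'$ is independent of $\cA$. By \eqref{eq:mgf}, the score of its root is a Poisson variable of mean at most
\begin{equation}\label{eq:null}
ds\cdot|\Theta|\cdot2e^{-\Delta^2/256}\le1.
\end{equation}
It exceeds $d^{0.7}$ with probability at most $\exp(-d^{0.7})$. A union bound over the perturbations ends the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:jump}}

For $C$ large, we have $p>p_0$ and $r\ge K+2$. Build $\cA$ from $t_1,\dots,t_{p_0}$. Consider the event that $|\Theta|\le d^2$ and that the root of $t_p$ has score at least $d^{0.95}$. By Proposition~\ref{prop:extend} and its proof, this event has probability at least $1/2$. If $t_p$ is instead independent of the other trees, then by \eqref{eq:null} it has probability at most $\exp(-d^{0.95})$. The data processing inequality gives $I_{p,r}\ge d^{0.95}/2-\log2\ge d^{0.9}$. \qed

\subsection{Proof of Theorem \ref{thm:algo}}

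Take $C$ large enough that $p\ge p_1$. We condition on $\pi^\star$ and identify each node with its copies.

\step{Step 1: local structure.} With high probability, all degrees of $H$ are at most $2d$. All signatures then have norm at most $d$.

For distinct nodes $u,x$, apply Lemma~\ref{lem:coupling} with $L=2$ and depth $K+2$. Our assumptions give $(2d)^{K+2}=n^{o(1)}$. Except with probability $n^{o(1)}e^{-d/3}$, every node of the forest has at most $2d$ children, and the forest has $n^{o(1)}$ nodes. The probability that four of them repeat an earlier label is then $n^{-4+o(1)}$. So, except with probability $n^{-3}$, at most six children of the roots are not clean.

In that case, the marked branches of $H$ at $u$ and at $x$ are obtained from those of the two trees by at most $7$ deletions and $7$ insertions each. In particular, with high probability, at every node of $H$ all but at most $7$ branches are pairwise edge-disjoint trees.

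\step{Step 2: correct inputs are extended.} Suppose that $v_j=u$ for all $j\in J$. Combine Step 1 with Proposition~\ref{prop:extend}, and take a union bound over $u$, $x$, $J$ and $j_0$. The failure probability is at most
\[
o(1)+n^2\big(n^{-3}+2^{p_1}n\exp(-d^{0.6})\big)=o(1),
\]
because $d^{0.6}\ge d^{0.1}\log n$. So, with high probability, for every such input and in every graph outside $J$, node $u$ has score at least $d^{0.95}-7$ and every other node has score at most $d^{0.7}+7$. Hence \textsc{Extend} returns the copies of $u$. The score depends only on unlabeled balls of radius $K+2$, so this also proves the claim about local rules.

\step{Step 3: no input produces an inconsistent output.} Fix an arbitrary input $(J,(v_j))$. Condition on a graph $H$ with the properties of Step 1, and on $(G_j)_{j\in J}$. This fixes $\cA$. For $j\notin J$, the score of $x$ in $G_j$ is within $7$ of a sum of at most $2d$ independent indicators, one for each edge-disjoint branch. The mean $\omega(x)$ of this sum does not depend on $j$.

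By Hoeffding's inequality, the sum is within $d^{0.8}$ of $\omega(x)$, except with probability $2\exp(-d^{0.6})$. There are at most $2^{p_1}n^{p_0+2}=\exp(o(d^{0.6}))$ choices of the input, $j$ and $x$. So with high probability the estimate holds for all of them.

A node that wins by a margin of $d^{0.9}$ in one graph is then the unique maximizer of $\omega$. Thus, whenever \textsc{Extend} does not fail, it returns copies of a single node. Together with Step 2, this shows that every output of \textsc{Complete} is the tuple of all copies of one node. It also shows that an input made of copies of $u$ yields the tuple of $u$.

\step{Step 4: every node is reached.} Since $d\to\infty$, the graph $H$ contains a triangle with high probability. Choose one. It is kept in each graph with probability $s^3$, and $s^3p_1\ge2p_0\to\infty$. So with high probability it is kept in at least $p_0$ of the first $p_1$ graphs. The first stage of the algorithm then stores at least one tuple.

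Call an edge of $H$ \emph{thick} if it is kept in at least $p_0$ of the first $p_1$ graphs. If the tuple of $u$ is stored and $\{u,v\}$ is thick, the second stage stores the tuple of $v$. The thick edges form an Erd\H{o}s--R\'enyi graph of mean degree $(1-o(1))d\gg\log n$, which is connected with high probability. So exactly the $n$ correct tuples are stored, and $\err(\widehat\pi,\pi^\star)=0$.

\step{Step 5: running time.} To compute a signature, expand \eqref{eq:gen} from the leaves upward, keeping only the monomials indexed by trees with at most $K$ edges. All the signatures together cost $pn\,d^{O(K)}$ operations. One call to \textsc{Extend} costs $d^{O(b)}+pn\,d^{O(1)}$ operations.

By Markov's inequality, $H$ has at most $d^4$ triangles with high probability. So the first stage makes $2^{p_1}d^{O(p_0)}$ calls. Each of the $n$ stored tuples leads to at most $2^{p_1}(2d)^{p_0}$ further calls. By \eqref{eq:param}, the total cost is $pn^2d^{O(p^\star)}$. \qed

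\end{document}
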